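# A Fully Symmetric Learning Rule for Principal Component Analysis Whose Convergence Rate Is Unaffected by Nearby Principal Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Möller's fully symmetric rule "M2S" for principal component analysis keeps the fixed points of his rule "N2S" and their stability, and in simulations it reduces the slowdown caused by nearby principal eigenvalues. We show that it cannot remove this slowdown. However its weight factor and learning rate are tuned, the number of steps per digit can grow like $\delta^{-2}$, where $\delta$ is the smallest gap between principal eigenvalues. We then construct a fully symmetric rule with one adaptive weight factor per pair of units. It has exactly the fixed points of "N2S", with the same stability, and its convergence rate does not depend on $\delta$. The guarantee is global. From a random start, with high probability, the residual becomes small after an explicit number of steps which does not involve $\delta$. The time needed to find the individual eigenvectors grows only like $\log(1/\delta)$.

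## 1 Introduction

A learning rule for principal component analysis (PCA) is *fully symmetric* if it treats its units alike, without deflation and without prescribed distinct weight factors. Möller (2020a) obtained such a rule, "N2S", which is slow when two principal eigenvalues are close. Möller (2020b) added a term with weight $\alpha$ to the objective function and obtained the rule "M2S". He showed that the fixed points of "N2S" and their stability are preserved, while the objective becomes steeper by the factor $1+\alpha$ in some directions. The gain in speed was demonstrated by simulations. Additional fixed points were not excluded, and a state-dependent $\alpha$ was mentioned as a possibility.

Here we strengthen this result by means of a new rule, "A2S". Let $\delta$ be the smallest gap between the $m$ principal eigenvalues, and let $\kappa=(\lambda_1-\lambda_m)/\delta$.

- For large $\alpha$, "M2S" does have additional fixed points if $m<n$. "A2S" has none, and it preserves the stability of all fixed points.
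- From almost every start, "M2S" asymptotically needs at least $(\kappa^2-1)/2$ steps to reduce the error by the factor $e$. The non-symmetric rule "TwJ2S" needs at least $(\kappa-1)/2$ steps. For "A2S" this number is independent of $\kappa$.
- For "A2S" we bound the entire convergence time from a random start, including the time spent near saddle points.

The last point is the main one. Instability of the undesired fixed points does not imply it, since passing strict saddles can take exponentially long (Du et al., 2017).

The closest work concerns complete networks ($m=n$), where "N2S" is the flow of Wegner (1994). For its discretization, Li and Feng (2026) prove almost sure convergence and a local rate quadratic in the gap. Their entry time into the local regime depends on the start and is not bounded uniformly, and for $m<n$ they use distinct weight factors. Aghaei Saem et al. (2026) adapt such ordered weight factors to estimated gaps. White (2002) and Savitz and Refael (2017) equalize the local rates of Wegner's flow by normalizing each pair, and our rule borrows this idea. Newton corrections serve a similar local purpose in coupled learning rules (Möller and Könies, 2004) and in eigenvector refinement (Ogita and Aishima, 2018). We know of no earlier global time bound that is logarithmic in $1/\delta$ for a fully symmetric learning rule.

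Section 2 fixes the notation, and section 3 states the limits of the earlier rules. Section 4 introduces "A2S" and determines its fixed points and their stability. Section 5 contains the main theorem. Sections 6 and 7 discuss and summarize the results. Longer computations are placed in the appendices.

## 2 Notation

Let $2\le m\le n$. The covariance matrix $C$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$ and orthonormal eigenvectors $v_1,\dots,v_n$. The first $m$ eigenvectors form the matrix $V_1$, the others form $V_2$. The weight matrix $W$, with columns $w_j$, lies on the Stiefel manifold $\mathrm{St}=\{W\in\mathbb R^{n\times m}:W^TW=I\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[X,Y]=XY-YX$.

| Symbol | Meaning |
|---|---|
| $S=W^TCW$ | output covariance |
| $D=\operatorname{dg}\{S\}$, $N=S-D$ | its diagonal and off-diagonal parts |
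| $d_j=S_{jj}$, $x_{jk}=d_k-d_j$ | eigenvalue estimates and their differences |
| $Z=CW-WS$ | subspace residual |
| $r=\lVert CW-WD\rVert$ | eigenvector residual |
| $\Pi(X)=X(X^TX)^{-1/2}$ | exact back-projection |
| $\mathcal D$ | desired fixed points: columns $\pm v_1,\dots,\pm v_m$ in any order |
| $L=\lambda_1-\lambda_n$ | width of the spectrum |
| $\Delta=\lambda_m-\lambda_{m+1}$ | gap below the principal eigenvalues |
| $\delta=\min_{j<m}(\lambda_j-\lambda_{j+1})$ | smallest gap among them |

For $m=n$, all terms containing $V_2$ or $\Delta$ are omitted. The *convergence factor* of a sequence $W_t$ is
$$\rho=\limsup_{t\to\infty}\operatorname{dist}(W_t,\mathcal D)^{1/t}.$$

Since $CW-WD=Z+WN$ and $W^TZ=0$, we have
$$r^2=\|Z\|^2+\|N\|^2.\tag{1}$$

Tangent vectors of $\mathrm{St}$ are written as $WA+W_\perp B$, where $A$ is skew-symmetric and $(W,W_\perp)$ is orthogonal. Along a rotation $W\exp(\theta A)$ we have $S'=[S,A]$, while $\|S\|$ and $\|Z\|$ are constant. For $A=E_{jk}:=e_je_k^T-e_ke_j^T$, with $s=S_{jk}$ and $x=x_{jk}$, this gives
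$$d_k'=-d_j'=2s,\qquad x'=4s,\qquad s'=-x,\qquad (r^2)'=-4sx.\tag{2}$$
The other $d_i$ are constant.

## 3 Earlier Learning Rules

The three rules compared by Möller (2020b) have the form
$$\dot W=CWG-WGS=ZG+W[S,G].\tag{3}$$
For "N2S", $G=D$. For "M2S", $G=(1+\alpha)D-\alpha S$. For "TwJ2S" (Xu, 1993), $G$ is a constant matrix $\operatorname{diag}\{\theta_j\}$. In particular, "M2S" reads
$$\dot W=Z(D-\alpha N)+(1+\alpha)\,W[S,D],\qquad [S,D]_{jk}=x_{jk}S_{jk}.\tag{4}$$

The original objective function is $J=\frac14\sum_j d_j^2$. Its derivative is
$$dJ[WA+W_\perp B]=\sum_{j<k}x_{jk}S_{jk}A_{jk}+\langle W_\perp^TZD,B\rangle.\tag{5}$$
Hence "N2S" is the gradient flow of $J$ in the canonical metric $\sum_{j<k}A_{jk}^2+\|B\|^2$. In the same metric, "M2S" is the gradient flow of $J_\alpha=(1+\alpha)J-\frac\alpha4\|S\|^2$.

A flow can be accelerated by rescaling time. We therefore measure speed in steps of the iteration $W_{t+1}=\Pi(W_t+\gamma\dot W_t)$, with learning rate $\gamma>0$.

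**Proposition 1.**

**(a)** *If $m<n$ and $\alpha>(\lambda_1+\lambda_{n-1})/(\lambda_1-\lambda_{n-1})$, then "M2S" has fixed points on $\mathrm{St}$ which "N2S" does not have. For every $\alpha\ge0$, all such additional fixed points are unstable.*

**(b)** *For every $\gamma>0$ and almost every $W_0\in\mathrm{St}$,*
$$\rho\ge\frac{\kappa^2-1}{\kappa^2+1}\quad\text{for "M2S"},\qquad \rho\ge\frac{\kappa-1}{\kappa+1}\quad\text{for "TwJ2S"}.$$
*Here the $\theta_j$ are arbitrary, and $\alpha$ is any constant or any real-analytic function on $\mathrm{St}$.*

The proof is in appendix A. The reason for (b) is that $1+\alpha$ accelerates all pairs of units equally. The fastest pair limits the learning rate, and the slowest pair determines the speed.

## 4 Adaptive Learning Rule

### 4.1 Construction of the Learning Rule

We replace the common factor $1+\alpha$ in (4) by a factor $1/q_{jk}$ for each pair $j\ne k$:
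$$q_{jk}=x_{jk}^2+\frac{r^2}{m^2},\qquad \Omega_{jk}=\frac{x_{jk}S_{jk}}{q_{jk}},\qquad\Omega_{jj}=0.\tag{6}$$
Adding the skew-symmetric rotation term to the subspace rule of Oja (1989), with a gain $\beta>0$, gives the rule "A2S":
$$\dot W=CW-WW^TCW+\beta\,W\Omega.\tag{7}$$

If $r=0$, the columns of $W$ are orthonormal eigenvectors, so all $x_{jk}\neq0$. Thus $q_{jk}>0$ everywhere, and the rule is real-analytic on $\mathrm{St}$. It is fully symmetric, because $\Omega(W\Sigma)=\Sigma^T\Omega(W)\Sigma$ for every signed permutation matrix $\Sigma$.

Without the term $r^2/m^2$, equation (6) is White's generator. The generator of Savitz and Refael corresponds, up to a constant factor, to the denominator $x_{jk}^2+4S_{jk}^2$. We instead damp with the squared total residual, as in the Levenberg–Marquardt method of Yamashita and Fukushima (2001). The factor $m^{-2}$ is chosen for the volume estimate in section 5.2.

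In discrete time we alternate a Hebbian step and a rotation step, with learning rates $\gamma,h>0$:
$$Y_t=\Pi(W_t+\gamma CW_t),\qquad W_{t+1}=\Pi\big(Y_t+hY_t\Omega(Y_t)\big).\tag{8}$$
The rotation step can be written as
$$W_{t+1}=Y_t\,Q\big(h\Omega(Y_t)\big),\qquad Q(X)=(I+X)(I-X^2)^{-1/2}\in SO(m).$$
Since $CW_{t+1}=(CY_t)Q$, one multiplication by $C$ per iteration suffices, as for "M2S". We put
$$g=\log\frac{1+\gamma\lambda_m}{1+\gamma\lambda_{m+1}},$$
and $e^{-g}=0$ if $m=n$.

### 4.2 Fixed Points and Stability Analysis

**Theorem 1.**

**(a)** *On $\mathrm{St}$, both (7) and (8) have exactly the fixed points of "N2S".*

**(b)** *At every fixed point, the linearizations of (7) and of "N2S" have real eigenvalues, with the same numbers of positive, zero and negative ones. Outside $\mathcal D$ there is a positive eigenvalue.*

**(c)** *At a point of $\mathcal D$, the eigenvalues for (7) are $-\beta$, with multiplicity $m(m-1)/2$, and $\lambda_a-\lambda_j$ for $j\le m<a$. The corresponding multipliers of (8) are $1-h$ and $(1+\gamma\lambda_a)/(1+\gamma\lambda_j)$.*

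*Proof.* (a) Both flows are stationary exactly if $Z=0$ and all $x_{jk}S_{jk}=0$. Such points are fixed by (8). Conversely, the span of a fixed point of (8) is invariant under $C$. Hence $Z=0$ and $Y=W$, and then $Q(h\Omega)=I$ gives $\Omega=0$.

(b) By (5), rule (7) is the gradient flow of $J$ in the Riemannian metric
$$\beta^{-1}\sum_{j<k}q_{jk}A_{jk}^2+\langle BD,B\rangle.$$
At a critical point, the linearization of a gradient flow is the inverse metric times the Hessian. By Sylvester's law of inertia, its eigenvalues have the signs of those of the Hessian.

If $S_{jk}\ne0$ for some $j\neq k$ at a fixed point, then $x_{jk}=0$. Equations (2) and (5) give $J''=4S_{jk}^2>0$ along $W\exp(\theta E_{jk})$. Otherwise all columns are eigenvectors. If $W\notin\mathcal D$, some missing eigenvector $v_a$ has $\lambda_a>d_j$ for some $j$, and turning $w_j$ towards $v_a$ gives $J''=d_j(\lambda_a-d_j)>0$.

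(c) Take $W_\perp=V_2$. At $W\in\mathcal D$, the derivatives in direction $WA+V_2B$ are
$$S'=[D,A],\qquad Z'=CV_2B-V_2BD.\tag{9}$$
Since $N=0$ and $q_{jk}=x_{jk}^2$, we get $\Omega'=-A$. This gives the eigenvalues for (7) and shows that the rotation step maps $(A,B)$ to $((1-h)A,B)$.

The Hebbian step fixes every orthonormal basis of the principal subspace, so it fixes the directions $WA$. The Gram matrix of $(I+\gamma C)(W+V_2B)$ is $(I+\gamma D)^2+\mathcal O(\|B\|^2)$. Hence the step multiplies the component of $w_j$ along $v_a$ by $(1+\gamma\lambda_a)/(1+\gamma d_j)$, to first order. ∎

## 5 Convergence Speed

### 5.1 Main Result

**Theorem 2.** *Let $\gamma>0$, $0<h\le10^{-3}m^{-2}$ and $\varepsilon,\eta\in(0,1)$. Let $W_0$ be uniformly distributed on $\mathrm{St}$, and let $W_t$ follow (8). Put*
$$t_1=\Big\lceil\frac1g\log\frac{6n^3L}{\varepsilon\eta\Delta}\Big\rceil,\qquad t_2=\Big\lceil\frac{16}h\log\frac{2\sqrt m}{\varepsilon\eta}\Big\rceil,\qquad T=9t_1+t_2,$$
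*with $t_1=0$ if $m=n$.*

**(a)** *With probability at least $1-\eta$,*
$$r(W_t)\le\varepsilon L\quad\text{and}\quad\|V_2^TW_t\|\le\varepsilon\qquad\text{for all }t\ge T.\tag{10}$$
*If $\varepsilon\le\delta/(4L)$, then (10) implies $\operatorname{dist}(W_t,\mathcal D)\le4\varepsilon L/\delta$.*

**(b)** *Almost surely, $W_t$ converges to a point of $\mathcal D$ and $\rho=\max\{e^{-g},1-h\}$.*

**(c)** *Take $\varepsilon=\delta/(100L)$ and raise $h$ to $1$ from step $T$ onward. With probability at least $1-\eta$, we have $\rho=e^{-g}$ and*
$$\operatorname{dist}(W_t,\mathcal D)\le\max\{3/4,\,e^{-g}\}^{\,t-T}\qquad\text{for all }t\ge T.$$

**(d)** *Statement (a) also holds for the flow (7), with*
$$T=\frac9\Delta\log\frac{6n^3L}{\varepsilon\eta\Delta}+\frac{16}\beta\log\frac{2\sqrt m}{\varepsilon\eta}.$$

The times in (a) and (d) do not involve $\delta$, and the admissible learning rates do not depend on $C$. In (d), the dimensions enter only through logarithms. By (c), with initial rate $h=10^{-3}m^{-2}$, the distance to $\mathcal D$ falls below $\zeta\in(0,1)$ after
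$$\mathcal O\Big(\big(1+\tfrac1g\big)\log\frac{nL^2}{\zeta\eta\Delta\delta}+m^2\log\frac{mL}{\eta\delta}\Big)$$
steps. The factor $e^{-g}$ is the one with which the Hebbian step alone finds the principal *subspace*. Asymptotically, the individual eigenvectors therefore come at no extra cost.

### 5.2 Volume Balance of the Rotation

The idea is that the rotation must either reduce the residual or expand volume. The orthogonal group has finite volume, so the second alternative can persist only for few initial values. This is a quantitative use of the density-function idea of Rantzer (2001).

For $r>0$ define
$$u_{jk}=\frac{x_{jk}^2}{q_{jk}},\qquad p=\frac{\|N\|^2}{r^2},\qquad\omega=\frac1{r^2}\sum_{j\ne k}u_{jk}S_{jk}^2.$$
Then $0\le\omega\le p\le1$. From $[D,\Omega]_{jk}=-u_{jk}S_{jk}$ and $\langle N,[N,\Omega]\rangle=0$ we obtain
$$\langle N,[S,\Omega]\rangle=-\omega r^2.\tag{11}$$
Thus $\omega$ is the rate at which the field $W\Omega$ reduces $\log r$.

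Let $\mathcal H$ be the linear map $A\mapsto\frac d{d\theta}\Omega(W\exp(\theta A))|_{\theta=0}$ on skew-symmetric matrices. Its trace is the divergence of the field $W\Omega$ on the set of orthonormal bases of the span of $W$, with respect to Haar measure.

**Lemma 1.** *If $r>0$, then $\operatorname{tr}\mathcal H\ge m^2\big(p-2\omega-\tfrac12\big)$.*

*Proof.* Scaling $C$ does not change $\Omega$, $p$ or $\omega$, so we assume $r=1$ at the given point. Fix $j<k$ and omit these indices. By (2), $q'=(8-4m^{-2})sx$, and therefore
$$(\mathcal HE_{jk})_{jk}=\frac{4s^2-x^2}q-\frac{(8-4m^{-2})s^2x^2}{q^2}\ \ge\ -u+\frac{4s^2}q(1-2u).$$
We have $1/q=m^2(1-u)$ and $2(1-u)(1-2u)=(1-2u)+(1-2u)^2$. Hence
$$(\mathcal HE_{jk})_{jk}\ge-1+2m^2s^2(1-2u).$$
Summing over the fewer than $m^2/2$ pairs gives the claim. ∎

The mechanism is easiest to see for the flow with $m=n$. There $p=1$ and $\frac d{dt}\log r=-\beta\omega$. By Liouville's formula and Lemma 1, the Jacobian determinant of the time-$t$ map is at least $e^{m^2\beta t/2}(r(t)/r(0))^{2m^2}$. Its mean is $1$, so for every $C$
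$$\Big(\mathbb E\big[(r(t)/r(0))^{2m^2}\big]\Big)^{1/(2m^2)}\le e^{-\beta t/4}.$$

The general case has finite steps and a moving subspace. It needs three more lemmata, which are proved in appendices B and C.

**Lemma 2 (rotation step).** *Let $0<h\le10^{-3}m^{-2}$, and consider $Y\mapsto Y_+=YQ(h\Omega(Y))$ on the orthonormal bases of a fixed subspace. Let $\chi$ be its Jacobian determinant with respect to the invariant volume form. Where $r(Y)>0$,*
$$r(Y_+)\le e^{-h\omega/2}\,r(Y),\qquad \chi(Y)\ge\exp\Big(hm^2\big(p-2\omega-\tfrac58\big)\Big).$$
*At every $Y$, we have $r(Y_+)\le r(Y)$ and $\chi(Y)\ge e^{-2hm^2}$.*

If $V_1^TW$ is invertible, put $M(W)=V_2^TW(V_1^TW)^{-1}$ and $\tau(W)=\|M(W)\|$. Both depend only on the span of $W$.

**Lemma 3 (Hebbian step).** *On $\mathrm{St}$ we have $r\le\sqrt m\,L/2$. If $m<n$ and $Y=\Pi(W+\gamma CW)$, then:*

1. *$\|V_2^TW\|\le\tau(W)$, $\ \|Z\|\le L\tau(W)$, and $\tau(Y)\le e^{-g}\tau(W)$.*
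2. *If $\tau(W)\le1$, then $|r(Y)-r(W)|\le4(1-e^{-g})L^2\tau(W)/\Delta$.*
3. *For uniformly distributed $W$, $\tau(W)\le n^3/(2\pi\eta)$ with probability at least $1-\eta/2$.*

**Lemma 4 (residual and distance).** *If $\sigma:=4r^2/\delta^2+\|V_2^TW\|^2\le\frac12$, then $\operatorname{dist}(W,\mathcal D)^2\le2\sigma$, and $|x_{jk}|\ge\delta-4r$ for all $j\ne k$.*

### 5.3 Proof of Theorem 2

**Part (a).** By Lemma 3, with probability at least $1-\eta/2$, the span of $W_0$ is such that
$$\tau(W_t)\le\frac{\varepsilon\Delta}{32L}\,e^{-g(t-t_1)}\qquad(t\ge t_1).\tag{12}$$
We condition on such a span. For $t\ge t_1$, Lemma 3 then gives $\|V_2^TW_t\|\le\varepsilon$ and
$$\|Z(Y_t)\|\le\frac{\varepsilon L}{32},\qquad\sum_{t\ge t_1}|r(Y_t)-r(W_t)|\le\frac{\varepsilon L}8.\tag{13}$$
For $m=n$ these bounds are trivial, since $Z=0$ and $Y_t=W_t$.

*The mean Jacobian.* Choose an orthonormal basis $F_0$ of the span, and let $F_{t+1}=\Pi(F_t+\gamma CF_t)$. Since $\Pi(XR)=\Pi(X)R$ for orthogonal $R$, we can write
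$$W_t=F_tR_t,\qquad Y_t=F_{t+1}R_t,\qquad R_{t+1}=R_t\,Q\big(h\Omega(F_{t+1}R_t)\big),$$
where $R_0$ is Haar distributed on the orthogonal group. The map $R_0\mapsto R_T$ is smooth, and letting $h\to0$ gives a smooth homotopy to the identity. Its Jacobian determinant is $\mathcal J=\prod_{t<T}\chi(Y_t)>0$. The integral of the pulled-back volume form is invariant under homotopy, so $\mathbb E\mathcal J=1$. Markov's inequality gives
$$\mathbb P(\mathcal J\ge2/\eta)\le\eta/2.\tag{14}$$

*Failure forces a large Jacobian.* Suppose that $r(W_{t^*})>\varepsilon L$ for some $t^*\ge T$. Rotation steps do not increase $r$. By (13), all values $r(W_t)$ with $t_1\le t\le T$ and $r(Y_t)$ with $t_1\le t<T$ are therefore at least $7\varepsilon L/8$. Equations (1) and (13) then give $p(Y_t)\ge7/8$ for $t_1\le t<T$. By Lemma 2,
$$\begin{aligned}\frac h2\sum_{t=t_1}^{T-1}\omega(Y_t)&\le\sum_{t=t_1}^{T-1}\log\frac{r(Y_t)}{r(W_{t+1})}=\log\frac{r(W_{t_1})}{r(W_T)}+\sum_{t=t_1}^{T-1}\log\frac{r(Y_t)}{r(W_t)}\\&\le\log\frac{4\sqrt m}{7\varepsilon}+\frac17\ \le\ \log\frac{\sqrt m}\varepsilon.\end{aligned}$$
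We use the uniform bound on $\chi$ before step $t_1$ and the sharper bound afterwards:
$$\frac{\log\mathcal J}{m^2}\ge-2ht_1+\frac h4(T-t_1)-4\log\frac{\sqrt m}\varepsilon=\frac{ht_2}4-4\log\frac{\sqrt m}\varepsilon\ge4\log\frac2\eta.$$
By (14), this has conditional probability at most $\eta/2$, which proves (10). The distance bound follows from Lemma 4 with $\sigma\le5\varepsilon^2L^2/\delta^2$.

**Part (b).** Since $\varepsilon$ and $\eta$ are arbitrary, $\operatorname{dist}(W_t,\mathcal D)\to0$ almost surely. The set $\mathcal D$ consists of finitely many fixed points of a continuous map, so $W_t$ converges to one of them. By Theorem 1(c), the spectral radius there is $\max\{e^{-g},1-h\}$. This bounds $\rho$ from above, and Lemma 5 in appendix A gives equality almost surely.

**Part (c).** We first examine a rotation step with $h=1$ at a point where all $|x_{jk}|\ge20r$. There
$$\|\Omega\|\le\tfrac1{20},\qquad\|N+[D,\Omega]\|\le\tfrac1{400}\|N\|,\qquad\|[N,\Omega]\|\le\tfrac1{10}\|N\|,\qquad\|[S,\Omega]\|\le\tfrac{11}{10}\|N\|.$$
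By the remainder estimate (16) in appendix B, the new off-diagonal part has norm at most $(\frac1{400}+\frac1{10}+\frac{11}{50})\|N\|\le\frac12\|N\|$. Hence
$$r(Y_+)\le\tfrac12r(Y)+\|Z(Y)\|.\tag{15}$$

Now work on the event from part (a). The bound (12) remains valid after the switch, because the spans do not depend on $h$. Let $\nu=\max\{3/4,e^{-g}\}$, and assume $r(W_t)\le\varepsilon L\nu^{t-T}$, which holds for $t=T$. Lemma 3 gives
$$r(Y_t)\le\tfrac98\varepsilon L\nu^{t-T}\le\delta/80,\qquad\|Z(Y_t)\|\le\tfrac1{32}\varepsilon L\nu^{t-T}.$$
By Lemma 4, inequality (15) applies at $Y_t$. Thus $r(W_{t+1})\le\frac{19}{32}\varepsilon L\nu^{t-T}\le\varepsilon L\nu^{t+1-T}$. Induction and Lemma 4 give the distance bound.

Theorem 1(c) gives $\rho\le e^{-g}$. For $m<n$, the entry of $M(W_t)$ belonging to $\lambda_{m+1}$ and $\lambda_m$ is almost surely non-zero, and each step multiplies it by exactly $e^{-g}$. Hence $\rho=e^{-g}$.

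**Part (d).** Take $h=\beta\gamma$ and let $\gamma\to0$ along a sequence. One iteration of (8) equals $W+\gamma(Z+\beta W\Omega)+\mathcal O(\gamma^2)$, uniformly on $\mathrm{St}$. Therefore $W_{\lceil t/\gamma\rceil}$ tends to the solution of (7) at time $t$. Since $g/\gamma\to\Delta$, the step count in (a), multiplied by $\gamma$, tends to the time $T$ in (d).

If the flow from $W_0$ violates (10), then by continuity it does so at some $t>T$. The iteration from $W_0$ then violates (10) for all sufficiently small $\gamma$. By Fatou's lemma, such starts have probability at most $\eta$. ∎

## 6 Discussion

Consider the "nearby" spectrum $\{0.91,0.9,0.8,\dots,0.1\}$ with $m=4$ from Möller (2020b), for which $\kappa=21$. By Proposition 1, no choice of $\alpha$ and $\gamma$ gives "M2S" a typical convergence factor below $220/221$. For $\gamma=1$, Theorem 2(c) gives "A2S" the factor $16/17$. As $\lambda_1$ approaches $\lambda_2$, the first bound tends to $1$, while the second factor stays the same.

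The improvement comes from changing the metric and keeping the original objective function. This is why no additional fixed points can appear. The price is that the rule is rational in $C$ and $W$, and that all units need the common scalar $r$.

The constants in Theorem 2 are not optimized. The restriction $h\le10^{-3}m^{-2}$ in the global phase is far stronger than the local stability condition $0<h<2$, so the certified transient is long for moderate $\kappa$. We do not know whether the factor $m^{-2}$ is necessary. All results concern averaged rules on the Stiefel manifold in exact arithmetic. Online versions are not treated, and we report no simulations. The comparison is with learning rules, and we make no claim of superiority over direct eigensolvers.

## 7 Conclusion

The common weight factor of "M2S" leaves the number of steps per digit at least quadratic in $\kappa$. One adaptive factor per pair of units removes this dependence. The resulting rule "A2S" is fully symmetric and has exactly the original fixed points, with their original stability. From a random start it finds the principal eigenvectors in a time that is only logarithmic in the inverse of their smallest eigenvalue gap.

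## References

- R. Aghaei Saem, M. Sahebi, Z. Holmes, Y. Suzuki (2026). Simultaneous computation of multiple excited states via double bracket flows. arXiv:2611.34871.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh (2017). Gradient descent can take exponential time to escape saddle points. *Advances in Neural Information Processing Systems* 30.
- Z. Li, J. Feng (2026). Discrete double-bracket flows for isotropic-noise invariant eigendecomposition. arXiv:2602.13759.
- R. Möller (2020a). Derivation of symmetric PCA learning rules from a novel objective function. arXiv:2005.11689.
- R. Möller (2020b). Improved convergence speed of fully symmetric learning rules for principal component analysis. arXiv:2007.09426.
- R. Möller, A. Könies (2004). Coupled principal component analysis. *IEEE Transactions on Neural Networks* 15.
- T. Ogita, K. Aishima (2018). Iterative refinement for symmetric eigenvalue decomposition. *Japan Journal of Industrial and Applied Mathematics* 35.
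- E. Oja (1989). Neural networks, principal components, and subspaces. *International Journal of Neural Systems* 1.
- A. Rantzer (2001). A dual to Lyapunov's stability theorem. *Systems & Control Letters* 42.
- S. Savitz, G. Refael (2017). Stable unitary integrators for the numerical implementation of continuous unitary transformations. *Physical Review B* 96, 115129.
- M. Shub (1987). *Global Stability of Dynamical Systems*. Springer.
- F. Wegner (1994). Flow-equations for Hamiltonians. *Annalen der Physik* 506.
- S. R. White (2002). Numerical canonical transformation approach to quantum many-body problems. *Journal of Chemical Physics* 117.
- L. Xu (1993). Least mean square error reconstruction principle for self-organizing neural-nets. *Neural Networks* 6.
- N. Yamashita, M. Fukushima (2001). On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa* 15.

## A Limits of the Earlier Learning Rules

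### A.1 Additional Fixed Points

*Proof of Proposition 1(a).* The assumption on $\alpha$ gives
$$\mu:=\lambda_{n-1}\frac{\alpha+1}{\alpha-1}\in(\lambda_{n-1},\lambda_1).$$
Choose a unit vector $y\in\operatorname{span}\{v_1,v_n\}$ with $y^TCy=\mu$. It is not an eigenvector. Let $w_{1,2}=(y\pm v_{n-1})/\sqrt2$, and take $v_2,\dots,v_{m-1}$ as the remaining columns. Then
$$d_1=d_2=\tfrac12(\mu+\lambda_{n-1}),\qquad S_{12}=\tfrac12(\mu-\lambda_{n-1})=d_1/\alpha,$$
and all other pairs have $S_{jk}=0$. The first two columns of $Z$ both equal $(Cy-\mu y)/\sqrt2\ne0$, and the others vanish. Thus $[S,D]=0$ and $Z(D-\alpha N)=0$, although $Z\ne0$.

At any additional fixed point we have $[S,D]=0$ and $Z\ne0$. So $D-\alpha N$ is singular, and some $S_{jk}\ne0$ with $j\ne k$ and $x_{jk}=0$. Along $W\exp(\theta E_{jk})$ we obtain $J_\alpha''=4(1+\alpha)S_{jk}^2>0$. The gradient flow is therefore unstable there. ∎

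### A.2 Convergence Factors

The next lemma is a form of the standard cone argument for strong stable manifolds (Shub, 1987).

**Lemma 5.** *Let $\Phi:\mathrm{St}\to\mathrm{St}$ be real-analytic and homotopic to the identity. Let $\bar W$ be a fixed point at which $d\Phi$ is diagonalizable over $\mathbb R$, with spectral radius $\rho_1$. Then the starts $W_0$ with $\limsup_t\|\Phi^t(W_0)-\bar W\|^{1/t}<\min\{\rho_1,1\}$ form a null set.*

*Proof.* The map has degree one on each component. Its analytic Jacobian determinant therefore vanishes only on a null set, and preimages of null sets are null.

Fix a rational $\rho'$ with $0<\rho'<\min\{\rho_1,1\}$. Use local coordinates $(y_1,y_2)$ which diagonalize $d\Phi(\bar W)$. Here $y_1$ belongs to the eigenvalues of modulus $\rho_1$, and $y_2$ to the others, of modulus at most $\rho_2<\rho_1$. On a small ball, the nonlinear part of $\Phi$ has a Lipschitz constant $\ell$ with $\rho_1-2\ell>\max\{\rho',\rho_2+2\ell\}$.

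Suppose the difference of two points in the ball satisfies $\|y_2\|\le\|y_1\|$. Then the difference of their images satisfies
$$\|y_1^+\|\ge(\rho_1-2\ell)\|y_1\|,\qquad\|y_2^+\|\le(\rho_2+2\ell)\|y_1\|\le\|y_1^+\|.$$
Hence each plane $y_2=\text{const}$ contains at most one point whose orbit stays in the ball and approaches $\bar W$ like $\mathcal O(\rho'^t)$. By Fubini's theorem these points form a null set. The union of all their iterated preimages, over all $\rho'$, is null and contains the starts in question. ∎

*Proof of Proposition 1(b).* The matrix $W^T(W+\gamma\dot W)$ is the identity plus a skew-symmetric matrix, and is thus invertible. So the iteration is analytic and homotopic to the identity. By (9), its derivative at a point of $\mathcal D$ is diagonal in the entries of $A$ and $B$. A sequence with $\rho<1$ converges to one point of $\mathcal D$. By Lemma 5, it suffices to bound the spectral radius there.

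For "M2S", the multiplier of $A_{jk}$ is $1-\gamma(1+\alpha)x_{jk}^2$. Derivatives of $\alpha$ do not contribute, because $Z$ and $[S,D]$ vanish. Two of the multipliers are therefore $1-c$ and $1-c\kappa^2$, where $c=\gamma(1+\alpha)\delta^2$. The identity
$$\kappa^2(1-c)-(1-c\kappa^2)=\kappa^2-1$$
shows that one of them has modulus at least $(\kappa^2-1)/(\kappa^2+1)$.

For "TwJ2S", the multiplier of $A_{jk}$ is $1-\gamma(\theta_k-\theta_j)x_{jk}$. If one of these products is not positive, the spectral radius is at least $1$. Otherwise the $\theta_j$ are ordered like the $d_j$, and the largest product is at least $\kappa$ times the smallest. The same identity then gives the bound $(\kappa-1)/(\kappa+1)$. ∎

## B Estimates for the Rotation Step

For skew-symmetric $X$ with $\|X\|<1$ we have
$$Q(X)=I+X+\sum_{i\ge2}b_iX^i,\qquad0\le b_i\le1,\qquad Q(X)^T=Q(-X).$$
Consequently
$$Q^TSQ-S-[S,X]=(Q^T-I)[S,X]+Q^T\sum_{i\ge2}b_i[S,X^i].$$
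Using $\|[S,X^i]\|\le i\|X\|^{i-1}\|[S,X]\|$ and summing the series gives
$$\|Q^TSQ-S-[S,X]\|\le4\|X\|\,\|[S,X]\|\qquad\text{for }\|X\|\le\tfrac1{20}.\tag{16}$$

*Proof of Lemma 2.* We scale $C$ so that $r(Y)=1$. To obtain bounds that are uniform in the spectrum, we use the Euclidean norm
$$|A|^2=\|A\|^2+\|[D,A]\|^2=\sum_{j,k}c_{jk}^2A_{jk}^2,\qquad c_{jk}=(1+x_{jk}^2)^{1/2},$$
on $m\times m$ matrices, with $D$ taken at $Y$. The product rule for $[D,\cdot]$ and the bound $\|N\|\le1$ give
$$|A_1A_2|\le\sqrt2\,|A_1||A_2|,\qquad\|[S,A]\|\le3|A|.\tag{17}$$
From $c_{jk}^2\le m^2q_{jk}$ and $q_{jk}\ge m^{-2}$ we obtain
$$\frac{c_{jk}|x_{jk}|}{q_{jk}}\le m\sqrt{u_{jk}},\qquad\frac{c_{jk}}{q_{jk}}\le m^2.\tag{18}$$
In particular, $X=h\Omega$ satisfies $|X|\le hm\sqrt\omega$.

*The residual.* Let $E=Q^TSQ-S$. By (16) and (17), $\|E-[S,X]\|\le12|X|^2$ and $\|E\|\le4|X|$. With (1) and (11),
$$r(Y_+)^2\le1+2\langle N,E\rangle+\|E\|^2\le1-2h\omega+40h^2m^2\omega\le1-h\omega.$$
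This proves the first inequality.

*The size of $\mathcal H$.* Operator and Hilbert–Schmidt norms now refer to $|\cdot|$ on skew-symmetric matrices. Differentiating (6) in direction $YA$, and omitting the indices $j,k$ on the right, gives
$$(\mathcal HA)_{jk}=\frac xq\,s'+\frac{s(q-2x^2)}{q^2}\,x'-\frac{2xs}{m^2q^2}\,r'.$$
Call the three parts $\mathcal H_1,\mathcal H_2,\mathcal H_3$. We estimate them by (17) and (18).

- We have $|\mathcal H_1A|\le m\|[S,A]\|\le3m|A|$. The dimension is below $m^2/2$, so $\|\mathcal H_1\|_{\rm HS}\le3m^2/\sqrt2$.
- The matrices $E_{ab}$, $a<b$, form an orthogonal basis with $|E_{ab}|^2\ge2$. For $A=E_{ab}$, equation (2) gives $|x'_{jk}|\le4|S_{ab}|$ for all $j,k$. Since $|q-2x^2|\le q$, we get $|\mathcal H_2E_{ab}|\le4m^2|S_{ab}|$. Hence $\|\mathcal H_2\|_{\rm HS}^2\le8m^4\sum_{a<b}S_{ab}^2\le4m^4$.
- The map $\mathcal H_3$ has rank at most one. We have $|\mathcal H_3A|\le2m|r'|$ and $|r'|=|\langle N,[S,A]\rangle|\le3|A|$. Hence $\|\mathcal H_3\|_{\rm HS}\le6m$.

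Since $m\ge2$, these bounds add up to $\|\mathcal H\|_{\rm HS}\le8m^2$.

*The Jacobian.* The derivative of the step maps $YA$ to
$$Y_+\,Q^T(A+h\mathcal P\mathcal HA)\,Q,\qquad\text{where }\mathcal PA=dQ_X[A]\,Q(X)^T.$$
Conjugation by $Q\in SO(m)$ has determinant one. Thus $\chi=\det(\mathrm{id}+\mathcal K)$ with $\mathcal K=h\mathcal P\mathcal H$.

The map $\mathcal P$ is a power series in left and right multiplication by $X$, with constant term $\mathrm{id}$. By (17), these multiplications have norm at most $a=\sqrt2\,hm$. The series for $dQ_X$ and for $Q(X)^T$ are majorized by $(1-a)^{-2}$ and $(1-a)^{-1}$. Therefore
$$\|\mathcal P-\mathrm{id}\|_{\rm op}\le(1-a)^{-3}-1\le6hm.$$
It follows that $\|\mathcal K\|_{\rm HS}\le9hm^2<\frac12$, and by the Cauchy–Schwarz inequality
$$|\operatorname{tr}\mathcal K-h\operatorname{tr}\mathcal H|\le h\cdot6hm\cdot\frac m{\sqrt2}\cdot8m^2\le34h^2m^4.$$
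The logarithmic series, with $|\operatorname{tr}\mathcal K^i|\le\|\mathcal K\|_{\rm HS}^i$ for $i\ge2$, shows that $\chi>0$ and
$$\log\chi\ge\operatorname{tr}\mathcal K-\|\mathcal K\|_{\rm HS}^2\ge h\operatorname{tr}\mathcal H-115h^2m^4.$$
Lemma 1 and $115hm^2\le\frac18$ give the second inequality.

Finally, $p-2\omega\ge-1$ gives $\chi\ge e^{-2hm^2}$. The two uniform bounds extend by continuity to the finitely many points with $r=0$. ∎

## C Estimates for the Hebbian Step and the Error

*Proof of Lemma 3.* The residual $r(W)$ is the minimum of $\|CW-W\tilde D\|$ over diagonal $\tilde D$ with entries in $[\lambda_n,\lambda_1]$. Hence $r$ is $L$-Lipschitz on $\mathrm{St}$. The choice $\tilde D=\frac12(\lambda_1+\lambda_n)I$ gives $r\le\sqrt m\,L/2$.

(1) From $V_2^TW=M\,V_1^TW$ we get $\|V_2^TW\|\le\tau$. Moreover,
$$\sqrt2\,\|Z\|=\|[C,WW^T-V_1V_1^T]\|\le L\|WW^T-V_1V_1^T\|=\sqrt2\,L\|V_2^TW\|.$$
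The Hebbian step multiplies the entry of $M$ belonging to $\lambda_a$ and $\lambda_j$, where $j\le m<a$, by $(1+\gamma\lambda_a)/(1+\gamma\lambda_j)\le e^{-g}$.

(2) Put $K=I+\gamma S$. If $\tau\le1$, every unit vector $y$ in the span of $W$ has $\|V_1^Ty\|^2\ge\frac12$. So all eigenvalues of $K$ are at least $\frac12(1+\gamma\lambda_m)$. The polar factor $Y$ of $W+\gamma CW=WK+\gamma Z$ maximizes $\langle\,\cdot\,,WK+\gamma Z\rangle$ on $\mathrm{St}$. Therefore
$$\gamma\langle Y-W,Z\rangle\ge\langle W-Y,WK\rangle=\tfrac12\operatorname{tr}\{(W-Y)^T(W-Y)K\}\ge\tfrac14(1+\gamma\lambda_m)\|Y-W\|^2.$$
This gives
$$\|Y-W\|\le\frac{4\gamma\|Z\|}{1+\gamma\lambda_m}=\frac{4(1-e^{-g})\|Z\|}\Delta.$$
The claim follows from statement 1 and the Lipschitz bound.

(3) The span of $V^TW$, where $V=(V_1,V_2)$, is distributed like that of a standard Gaussian matrix with blocks $G_1$ and $G_2$. Thus $M$ is distributed like $G_2G_1^{-1}$. Column $j$ of $G_1^{-1}$ is a unit normal to the other rows of $G_1$, divided by its inner product with row $j$. Each entry of $M$ is therefore a ratio of independent standard Gaussian variables, and exceeds $b$ in modulus with probability at most $2/(\pi b)$.

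There are $k=m(n-m)\le n^2/4$ entries. The union bound with $b=4k/(\pi\eta)$ gives $\tau\le\sqrt k\,b\le n^3/(2\pi\eta)$ with probability at least $1-\eta/2$. ∎

*Proof of Lemma 4.* Let $a(j)\le m$ index a principal eigenvalue closest to $d_j$, and put $\phi_j=v_{a(j)}^Tw_j$. All other principal eigenvalues are at least $\delta/2$ away from $d_j$. Since
$$r^2=\sum_{j=1}^m\sum_{a=1}^n(\lambda_a-d_j)^2(v_a^Tw_j)^2,$$
we obtain $\sum_j(1-\phi_j^2)\le\sigma\le\frac12$.

If $a(j)=a(k)$ for some $j\ne k$, then $\phi_j^2+\phi_k^2\le1$, a contradiction. So $a$ is a permutation, and
$$\operatorname{dist}(W,\mathcal D)^2\le\sum_j2(1-|\phi_j|)\le2\sigma.$$
Finally, $|\lambda_{a(j)}-d_j|\le r/|\phi_j|\le2r$, which gives $|x_{jk}|\ge\delta-4r$. ∎
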